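\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost of an Unknown Word Embedding in Two-Sample Text Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent test compares two corpora through their entropies, estimated by a neural $n$-gram model with a learned word embedding. This article determines how small an entropy difference any test can detect in that model when the dictionary is large. The $V$ words have unknown embeddings in $[0,1]^q$, the window length is $n\ge3$, and the logits are bounded $\beta$-H\"older functions, $\beta\le1$, of the $D=(n-1)q$ coordinates of the context. Each corpus has at least seven documents of equal length and $S=\lambda V$ tokens. For $2V\le S\le V^{\min(n,4)/2}$, we prove that the minimax separation has the exact order
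\[
\big(\sqrt{\log\lambda}\,/\lambda\big)^{4\beta/(4\beta+D)},
\]
whatever the document length. The lower bound shows that a Bonferroni correction over all discretized embeddings cannot be avoided. The matching test takes exponential time. In the same range the model can be learned at the Kullback--Leibler rate $\lambda^{-2\beta/(2\beta+D)}$ and no faster, whether or not the embedding is known. For testing, the embedding matters. If it is known, the separation is $O(\lambda^{-1+\eta})$ for any fixed $\eta>0$ and any dimension, provided that $V$ exceeds a large power of $\lambda$ and the number of documents exceeds a constant.
\end{abstract}

\section{Introduction}
Entropy is a natural summary for deciding whether two collections of documents differ. It is hard to estimate because the number of possible contexts grows as a power of the dictionary size $V$. Neural language models respond by placing the words in a low-dimensional space and fitting a smooth function of the embedded context \cite{bengio}. Xu, Qian, Liu and Guo \cite{xu} built a two-sample test on this idea. They train a network on one part of the data and compare the average log-losses of the two groups on the remainder. Their normal limit rests on the risk bound of Bos and Schmidt-Hieber \cite{bos} for classification with observed covariates, and their conditions do not involve $V$. In text, however, the covariates are unobserved. The embedding is a parameter with $Vq$ coordinates, and $V$ is far from negligible. The Penn Treebank has about 26 tokens per dictionary word, and the One Billion Words corpus has about 310 \cite{hanmarkov}.

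Sharp results are available when no embedding is present. Estimating the entropy of a distribution on $V$ symbols takes order $V/\log V$ observations \cite{valiant,jvhw,wuyang}, and a reversible bigram chain takes order $V^2/\log V$ under mixing conditions \cite{hanmarkov}. Canonne, Pote, Scarlett and Yang \cite{canonne} give nearly matching bounds for separating equal distributions from distributions with different entropies. When the covariates are observed, the exponent $4\beta/(4\beta+D)$ in the sample size is classical for goodness-of-fit tests and smooth functionals \cite{ingster,bickel,birge,kerk}. Unknown positions have been studied for the estimation of graphons \cite{gao} and for the detection of planted blocks \cite{banks,luo}. To our knowledge, no minimax rate is available for testing entropy when both the embedding and the smooth function are unknown.

This problem raises three difficulties. First, a lower bound must hide an entropy difference from a test that searches over every embedding, using documents whose windows overlap. Second, an optimal test must work at a resolution so fine that the model cannot be learned there, so ordinary validation does not identify a useful embedding. Third, entropy is not quadratic, and its higher-order terms must be estimated without the true embedding.

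This study resolves these difficulties for $n\ge3$ and bounded H\"older logits, when the number $S$ of tokens lies between $2V$ and $V^{\min(n,4)/2}$. The smallest detectable difference depends on the corpus only through $\lambda=S/V$, and we find it up to constants. Its exponent is larger than the one available from a held-out log-loss, so bias correction helps, and the lower bound shows where the improvement ends.

The remainder proceeds as follows. Section~\ref{sec:def} defines the model. Section~\ref{sec:test} constructs the test and states the matching bounds. Section~\ref{sec:compare} compares known and unknown embeddings, and Section~\ref{sec:disc} discusses limitations. The supplementary material at the end contains the proofs.

\section{Problem Definition}\label{sec:def}
Let $[V]=\{1,\dots,V\}$ be the dictionary. Fix a window length $n\ge3$, an embedding dimension $q\ge1$, a smoothness $0<\beta\le1$ and a radius $L>0$. Put $m=n-1$ and $D=mq$.

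A document begins with a prompt $(W_{1-m},\dots,W_0)$ drawn from an arbitrary law. The words $W_1,\dots,W_T$ are then generated in turn. Given the past, $W_t$ has law $g(\cdot\mid H_t)$, where $H_t=(W_{t-m},\dots,W_{t-1})$ and
\begin{equation}\label{model}
g(\cdot\mid h)=\operatorname{Softmax}\big\{f[\cE(h_1),\dots,\cE(h_m)]\big\}.
\end{equation}
The embedding $\cE:[V]\to[0,1]^q$ is arbitrary. Each coordinate of $f:[0,1]^D\to\mathbb R^V$ satisfies
\begin{equation}\label{holder}
|f_w(x)|\le L,\qquad |f_w(x)-f_w(x')|\le L\|x-x'\|_\infty^\beta .
\end{equation}
A \emph{source} consists of a prompt law, an embedding and such a function $f$. Its entropy per generated word is
\[
\mu=\frac1T\sum_{t=1}^T\E\big[-\log g(W_t\mid H_t)\big].
\]
Equation~\eqref{model} is the architecture of \cite{xu}. We condition on the prompt instead of scoring it, and bounded logits replace the truncation and small value conditions used there.

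We observe $N$ independent documents from each of two unknown sources $A$ and $B$, and test $H_0:\mu_A=\mu_B$. Fix $\alpha\in(0,1/2)$. The \emph{minimax separation} $\delta^*$ is the infimum of those $\delta$ for which some test has level $\alpha$ on all of $H_0$ and power at least $1-\alpha$ whenever $|\mu_A-\mu_B|\ge\delta$. Write
\begin{equation}\label{rate}
S=NT,\qquad \lambda=\frac SV,\qquad r=\Big(\frac{\sqrt{\log\lambda}}{\lambda}\Big)^{4\beta/(4\beta+D)} .
\end{equation}
We assume throughout that $V\ge6$ and $\lambda\ge2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $n,q,\beta,L,\alpha$ and on the integer $k$ introduced below. They never depend on $V$, $N$ or $T$.

\section{The Optimal Two-Sample Text Test}\label{sec:test}
\subsection{Estimation of the entropy for a corpus}
It is convenient to work with $p(h,w)=Vg(w\mid h)$, which lies in $[e^{-2L},e^{2L}]$. For a function $F(h,w)$, write $\overline F(h)=V^{-1}\sum_wF(h,w)$. Let $\pi(h)=T^{-1}\sum_t\Pr(H_t=h)$ and $\phi(y)=y\log y$. Then
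\[
\mu=\log V-\sum_h\pi(h)\,\overline{\phi(p)}(h).
\]
Cut $[0,1]^q$ into $K=J^q$ equal cubes, where $J\ge2$. An embedding then induces a \emph{classification} $z:[V]\to[K]$ of the words. A classification partitions the contexts into $R=K^m$ \emph{cells} according to $(z(h_1),\dots,z(h_m))$, as in class-based language models \cite{brown}.

Fix an integer $k\ge4$. Divide the corpus into batches $0,\dots,k+2$ of $\lfloor N/(k+3)\rfloor$ documents each. Let $P_jF$ be the average of $F(H_t,W_t)$ over the tokens of batch $j$. The symbols $\one_c$ and $\one_w$ indicate that the context lies in cell $c$ and that the next word is $w$. Put $e_k=\lambda^{-\beta/(k\beta+D)}$. Let $\cN$ be a smallest set of functions with values in $[e^{-2L},e^{2L}]$ such that every possible $p$ is within $e_k$ of $\cN$ in the supremum norm. Algorithm~\ref{alg} defines the estimator, with $C_1$ a sufficiently large constant.

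\begin{algorithm}[ht]
\caption{Estimation of $\mu$, with tuning parameters $k$, $J$ and $\kappa$}\label{alg}
\begin{algorithmic}
\STATE {\bf Step 1 (pilot).} For $a,b\in\cN$ put $\Delta_{ab}=(a-b)\one\{|a-b|>4e_k\}$ and $F_{ab}=\Delta_{ab}-\overline{\Delta_{ab}(a+b)/2}$. Let $\widetilde p$ maximize $\min_bP_0F_{ab}$ over $a\in\cN$.
\STATE {\bf Step 2 (fit).} For each classification $z$ and each $h$ in a cell $c$ of $z$, put $\widehat p_z(h,w)=VP_1(\one_c\one_w)/P_1\one_c$. Use the value $1$ if $P_1\one_c=0$.
\STATE {\bf Step 3 (select).} Let $\theta=\frac12e^{-2L}\sqrt{(\log K)/R}$ and $\ell(y)=y/(1+\theta y)$. Let $\widehat z$ maximize $P_2\,\ell(\widehat p_z)$ over all $K^V$ classifications.
\STATE {\bf Step 4 (localize).} For each cell $c$ of $\widehat z$, put $\omega_c=P_3\one_c$. Keep the cell if $\omega_c\ge C_1\kappa/S$, and then put $b_{cw}=P_3[\one_c\,\widetilde p(\cdot,w)]/\omega_c$.
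\STATE {\bf Step 5 (correct).} Put $Y^{(i)}_{cw}=P_{3+i}[\one_c(V\one_w-b_{cw})]/\omega_c$ for $1\le i<k$. Return
\[
\widehat\mu=\log V-\sum_{c\text{ kept}}\frac{\omega_c}{V}\sum_{w}\sum_{j=0}^{k-1}\frac{\phi^{(j)}(b_{cw})}{j!}\prod_{i=1}^jY^{(i)}_{cw}.
\]
\end{algorithmic}
\end{algorithm}

Step 1 is a tournament in the tradition of Le Cam and Birg\'e \cite{baraud}. Its threshold is chosen to control the $k$th moment of the error. Step 5 is a Taylor correction of the kind used in \cite{birge,kerk}. Step 3 chooses word classes on held-out data, an idea that goes back to \cite{kneser}. Here, however, the fitted table $\widehat p_z$ may be almost entirely noise, and a held-out likelihood would penalize that noise heavily. The score $\ell$ is nearly linear, so the noise contributes little on average. Its slight curvature, like that of Catoni's influence function \cite{catoni}, makes the comparison reliable over all $K^V$ candidates.

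\subsection{Behavior of the test}
Take $k=4$, $J=\lceil r^{-1/(2\beta)}\rceil$ and $\kappa=\log(2R)$.

\begin{thm}\label{thm:upper}
Suppose that $N\ge7$ and $2V\le S\le V^2$. There is a constant $C_2$ such that, for every source,
\[
\Pr\big(|\widehat\mu-\mu|>C_2r\big)\le\alpha/2 .
\]
Hence the test that rejects when $|\widehat\mu_A-\widehat\mu_B|>2C_2r$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $|\mu_A-\mu_B|\ge5C_2r$.
\end{thm}

The rate has a simple interpretation. One classification turns the data into a table with $RV$ entries. A chi-square type test on that table, at level $e^{-x}$, detects a squared distance of order $\sqrt{RVx}/S$ \cite{dgpp}. A Bonferroni correction over classifications sets $x=V\log K$, which gives $\sqrt{R\log K}/\lambda$. Balancing this against the squared approximation error $J^{-2\beta}$ gives $r$.

\subsection{Theorem on the limit of power}
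The next theorem shows that no procedure avoids this correction, including its logarithm.

\begin{thm}\label{thm:lower}
For all $N$ and $T$ with $S\ge2V$,
\[
\delta^*\ge c\,\min\{r,\;V^{n/2}/S\}.
\]
The bound remains valid if the sources are known to share their embedding and $H_0$ is narrowed to the case in which all words in both corpora are independent and uniform. If instead the sources are required to share the whole kernel $g$, as assumed in \cite{xu}, the bound holds with $c/T$ in place of $c$.
\end{thm}

The proof uses the second moment method with an overlap matrix, as for block models \cite{banks}. The planted signal is a random tensor that changes with the next word, and the number of classes may grow polynomially in $V$. Since $r\le1\le V^{n/2}/S$ when $S\le V^{n/2}$, the two theorems combine to give the main result.

\begin{thm}\label{thm:main}
If $N\ge7$ and $2V\le S\le V^{\min(n,4)/2}$, then
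\[
\delta^*\asymp\Big(\frac{V\sqrt{\log(S/V)}}{S}\Big)^{4\beta/(4\beta+D)} .
\]
For fixed $T$, the order is the same when the two sources share their kernel.
\end{thm}

The power formula of \cite{xu} detects differences of order $n_*^{-1/2}$, where $n_*$ is the size of the inference set. In the range of Theorem~\ref{thm:main}, such a guarantee can hold uniformly over the model only if $n_*\lesssim r^{-2}$. For example, let $n\ge4$, let $T$ be fixed, and let $V\asymp N^{\nu}$ with $1/2<\nu<1$. A split with $n_*\asymp N^\gamma$ then requires
\[
\gamma\le\frac{8\beta(1-\nu)}{4\beta+D}.
\]
This holds for every network, training method and way of reusing or recombining the data. It does not contradict the asymptotics of \cite{xu} for a fixed dictionary.

\section{Comparison with a Known Embedding}\label{sec:compare}
The held-out log-loss of a fitted kernel $\widehat g$ overestimates $\mu$, on average, by
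\[
\operatorname{KL}(\widehat g)=\sum_h\pi(h)\sum_wg(w\mid h)\log\frac{g(w\mid h)}{\widehat g(w\mid h)} .
\]
The following proposition, proved by standard arguments, gives the smallest worst-case order of this bias.

\begin{prop}\label{prop:learn}
If $2V\le S\le V^2$, the minimax value of $\E\operatorname{KL}(\widehat g)$ has order $\lambda^{-2\beta/(2\beta+D)}$, whether or not the estimator is given $\cE$.
\end{prop}

The embedding therefore costs nothing in the rate of learning. The situation is different for testing.

\begin{prop}\label{prop:known}
Let $k\ge4$, $N\ge k+3$ and $V\ge\lambda^{2kD/\beta}$. If the embeddings of both sources are known, the minimax separation is at most $C\lambda^{-k\beta/(k\beta+D)}$.
\end{prop}

\begin{table}[ht]
\centering
\caption{Rates under the conditions of Theorem~\ref{thm:main} and Propositions~\ref{prop:learn} and~\ref{prop:known}}\label{tab}
\begin{tabular}{lcc}
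\toprule
Task & Known embedding & Unknown embedding\\
\midrule
Learning the kernel & $\asymp\lambda^{-2\beta/(2\beta+D)}$ & $\asymp\lambda^{-2\beta/(2\beta+D)}$\\
Testing equal entropy & $\lesssim\lambda^{-k\beta/(k\beta+D)}$ & $\asymp(\sqrt{\log\lambda}/\lambda)^{4\beta/(4\beta+D)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the rates. The exponent $k\beta/(k\beta+D)$ tends to one as $k$ grows, in every dimension. For a sufficiently large dictionary, the deterioration of the testing exponent with $D$ is thus caused by not knowing the embedding.

\section{Discussion}\label{sec:disc}
This study found the exact order of the smallest detectable entropy difference in a neural $n$-gram model with a large dictionary. Within the range of Theorem~\ref{thm:main}, detecting a small difference $\delta$ takes order $V\delta^{-1-D/(4\beta)}\sqrt{\log(1/\delta)}$ tokens. Reducing the bias of a held-out log-loss to $\delta$ takes order $V\delta^{-1-D/(2\beta)}$.

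Several questions remain. We do not claim matching bounds beyond the stated range of $S$, for bigrams, or for $\beta>1$. The lower bound extends to any larger class of sources, but the upper bound uses bounded logits, which exclude Zipf-type word frequencies. The test has a conservative threshold rather than a normal limit, and it searches over exponentially many candidates. With $K=1$, our lower-bound construction is a planted noisy parity problem of arity $n$. Statistical query algorithms need about $V^{n/2}$ samples for problems of this type \cite{fpv}. This suggests that no efficient test attains the rate when $S$ is much smaller than $V^{n/2}$, but we have not proved such a statement.

\appendix
\section*{Supplementary Material}

\section{Notation and concentration}
For functions of $(h,w)$, put $\langle F,G\rangle=\sum_h\pi(h)\overline{FG}(h)$, $\|F\|_k^k=\langle|F|^k,1\rangle$ and $\|F\|=\|F\|_2$. Put $PF=\langle F,p\rangle$. For a fixed $F$ we have $\E P_jF=PF$ and $PF^2\asymp\|F\|^2$.

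For a classification $z$, let $\pi_c$ be the mass of cell $c$. Cells of mass zero are ignored. Let $\Pi_z$ be the orthogonal projection that averages over $h$ within each cell, and put
\[
p_z=\Pi_zp,\qquad \cD(z)=\|p-p_z\|^2 .
\]
By \eqref{holder}, $p(h,w)=\varphi_w[\cE(h_1),\dots,\cE(h_m)]$, where $\varphi_w$ is $\beta$-H\"older with constant $2Le^{2L}$. The classification $z^*$ induced by $\cE$ therefore satisfies $\cD(z^*)\le CJ^{-2\beta}$.

We call an event \emph{likely} if its probability can be made arbitrarily close to one by enlarging the constants in it. Only a bounded number of likely events will be intersected.

\begin{lem}\label{lem:bern}
If $|F|\le M$, then $\operatorname{Var}(P_jF)\le CPF^2/S$. Moreover, for $0<\eta\le1/M$ and $y>0$, with probability at least $1-2e^{-y}$,
\[
|(P_j-P)F|\le\eta PF^2+\frac{Cy}{\eta S}.
\]
\end{lem}

\begin{proof}
A batch has $S_0\asymp S$ tokens. It suffices to prove
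\begin{equation}\label{mgf}
\log\E\exp\{tS_0(P_j-P)F\}\le Ct^2S_0PF^2\qquad(|t|\le c/M).
\end{equation}
The variance bound follows by letting $t\to0$, and the tail bound by taking $t$ to be a small multiple of $\pm\eta$.

Group the positions by their residue modulo $n$. By independence of the documents and H\"older's inequality over the $n$ groups, it suffices to treat one group in one document. Its windows $X_1,\dots,X_I\in[V]^n$ are adjacent and disjoint. They form a Markov chain whose kernel $Q$ has density in $[a_0,1/a_0]$ with respect to the uniform law $\upsilon$, where $a_0=e^{-2Ln}$.

The oscillation of $QF$ is at most $2\upsilon|F|/a_0$, and each further application of $Q$ multiplies it by at most $1-a_0$. Hence $G_i=\sum_{l=1}^{I-i}Q^lF$ has oscillation at most $2\upsilon|F|/a_0^2$. The Doob martingale of $\sum_iF(X_i)$ has differences $d_i$ obtained by centering $(F+G_i)(X_i)$ given the past. They satisfy $|d_i|\le CM$. For $i\ge2$,
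\[
\E(d_i^2\mid X_1,\dots,X_{i-1})\le C\upsilon F^2\le C\,\E F^2(X_i).
\]
Also $\E d_1^2\le C\sum_{i\le\min(2,I)}\E F^2(X_i)$, because $G_1=0$ when $I=1$. These bounds are deterministic. Applying $e^x\le1+x+x^2$ for $|x|\le1$ to each difference proves \eqref{mgf}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\subsection{The pilot}
\begin{lem}\label{lem:pilot}
For every integer $k\ge2$, Step 1 gives $\E\|\widetilde p-p\|_k^k\le Ce_k^k$.
\end{lem}

\begin{proof}
A bounded $\beta$-H\"older ball on $[0,1]^D$ has an $\epsilon$-net in the supremum norm of log-size at most $C\epsilon^{-D/\beta}$ \cite{kt}. Approximate each $\varphi_w$ in this way, and round $\cE$ to a grid of mesh $ce_k^{1/\beta}$. This gives
\[
\log|\cN|\le CVe_k^{-D/\beta}=CSe_k^k.
\]
Choose $a\in\cN$ with $\|a-p\|_\infty\le e_k$. For every $b\in\cN$,
\[
PF_{ab}=\Big\langle\Delta_{ab},\,p-\frac{a+b}2\Big\rangle\ge\frac12\|\Delta_{ab}\|^2-e_k\|\Delta_{ab}\|_1\ge\frac14\|\Delta_{ab}\|^2,
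\]
and $PF_{ab}^2\le C\|\Delta_{ab}\|^2$. Apply Lemma~\ref{lem:bern} with a small constant $\eta$ and take a union bound. With probability at least $1-2e^{-y}$, all $b$ satisfy
\[
P_0F_{ab}\ge\tfrac18\|\Delta_{ab}\|^2-\gamma_y,\qquad\text{where }\gamma_y=C(e_k^k+y/S).
\]
On this event the maximizer satisfies $P_0F_{\widetilde pa}\ge-\gamma_y$. Since $F_{ab}=-F_{ba}$, it follows that $\|\Delta_{a\widetilde p}\|^2\le16\gamma_y$. Finally, $|\widetilde p-p|\le5e_k+|\Delta_{a\widetilde p}|$ and $\Delta_{a\widetilde p}$ is bounded, so $\|\widetilde p-p\|_k^k\le C(e_k^k+\gamma_y)$. Integrate over $y$ and use $1/S\le1/\lambda\le e_k^k$.
\end{proof}

\subsection{Selection of the classification}
The choice $J=\lceil r^{-1/(2\beta)}\rceil$ gives $\log K\asymp\log\lambda$ and $R\asymp r^{-D/(2\beta)}$. Since $D\ge2\beta$,
\begin{equation}\label{scales}
\frac1R\le J^{-2\beta}\le r,\qquad \frac{V\log K}{\theta S}\asymp\frac{\theta RV}{S}\asymp\frac{\sqrt{R\log K}}{\lambda}\asymp r .
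\end{equation}
The assumption $S\le V^2$ is equivalent to $S\ge\lambda^2$. Together with \eqref{scales}, it gives
\begin{equation}\label{scales2}
\frac{(V+R)\log K}{S}+\sqrt{\frac RS}\lesssim r .
\end{equation}

\begin{lem}\label{lem:select}
Under the conditions of Theorem~\ref{thm:upper}, the event $\cD(\widehat z)\le Cr$ is likely.
\end{lem}

\begin{proof}
\emph{Linearizing the score.} Put $F_z=\ell(\widehat p_z)-\ell(p)$ and $G_z=\ell'(p)(\widehat p_z-p)$. Then $\widehat z$ maximizes $P_2F_z$, and $|F_z|\le1/\theta$. Direct calculation gives
\[
G_z-F_z=\frac{\theta(\widehat p_z-p)^2}{(1+\theta p)^2(1+\theta\widehat p_z)}=\theta(1+\theta\widehat p_z)F_z^2 .
\]
Hence $\theta F_z^2\le G_z-F_z\le\theta(\widehat p_z-p)^2$. Condition on batch 1 and apply Lemma~\ref{lem:bern} with $\eta=\theta$ to all $K^V$ classifications. By \eqref{scales}, it is likely that $|(P_2-P)F_z|\le\theta PF_z^2+Cr$ for all $z$. Comparing $\widehat z$ with $z^*$ then yields
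\begin{equation}\label{basic}
PG_{\widehat z}\ge PG_{z^*}-2\theta P(\widehat p_{z^*}-p)^2-Cr .
\end{equation}

\emph{The quadratic term in \eqref{basic}.} Fix a cell $c$ of $z^*$. The variable
\[
Z_{cw}=P_1\big[\one_c\{V\one_w-p_{z^*}(c,w)\}\big]
\]
has mean zero and variance at most $C\pi_cV/S$. If $P_1\one_c\ge\pi_c/2$, then $|\widehat p_{z^*}-p_{z^*}|\le2|Z_{cw}|/\pi_c$ at $(c,w)$. The opposite event has probability at most $C/(S\pi_c)$ by Chebyshev's inequality, and $\overline{(\widehat p_{z^*}-p_{z^*})^2}\le CV$ always holds. Each cell therefore contributes at most $CV/S$ to $\E\|\widehat p_{z^*}-p_{z^*}\|^2$. By Markov's inequality and \eqref{scales}, it is likely that
\begin{equation}\label{quad}
\theta P(\widehat p_{z^*}-p)^2\le C\theta\{RV/S+\cD(z^*)\}\le Cr .
\end{equation}

\emph{The drift of the linear term.} Let $\varrho(y)=y/(1+\theta y)^2$ and $u=\varrho(p)$, so that $PG_z=\langle\widehat p_z-p,u\rangle$. Because $\theta e^{2L}\le1/2$, we have $1/8\le\varrho'\le1$ on $[0,e^{2L}]$. As $p-p_z$ is orthogonal to $\varrho(p_z)$,
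\begin{equation}\label{drift}
-\cD(z)\le\langle p_z-p,u\rangle\le-\cD(z)/8 .
\end{equation}

\emph{The fluctuation of the linear term.} Put $u_z=\Pi_zu$. Then $\|u-u_z\|^2\le\|u-\varrho(p_z)\|^2\le\cD(z)$. Define
\[
\psi_z=\overline{(\widehat p_z-p_z)u_z},\qquad \zeta_z=u_z-\overline{p_zu_z},\qquad \zeta=u-\overline{pu}.
\]
The function $\psi_z$ depends only on the cell of $h$, and $|\psi_z|\le e^{2L}$. We have
\[
\langle\widehat p_z-p_z,u\rangle=P\psi_z,\qquad P\zeta=0,\qquad P(\zeta_z-\zeta)^2\le C\cD(z).
\]
For each cell $c$, we also have $P(\one_c\zeta_z)=0$ and $P_1(\one_c\zeta_z)=P_1(\one_c\psi_z)$. Consequently
\begin{equation}\label{ident}
P_1\psi_z=P_1\zeta_z,\qquad P_1\psi_z^2=P_1(\psi_z\zeta_z),\qquad P(\psi_z\zeta_z)=0 .
\end{equation}

Consider all pairs $(z,\chi)$ in which $\chi$ is a function of the cell with $|\chi|\le e^{2L}$. After $\chi$ is rounded to a grid of mesh $1/R\le r$, at most $K^V(CR)^R$ pairs remain. Fix a small constant $\eta$. By Lemma~\ref{lem:bern} and \eqref{scales2}, it is likely that
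\[
|(P_1-P)F|\le\eta PF^2+Cr/\eta
\]
for all pairs and all $F\in\{\chi,\ \chi^2,\ \chi\zeta_z,\ \zeta_z-\zeta\}$. The rounding changes each side by at most $Cr$.

Take $\chi=\psi_z$. The last two identities in \eqref{ident} give $P\psi_z^2\le C\eta P\psi_z^2+Cr/\eta$, where the constant multiplying $\eta$ does not depend on $\eta$. For small $\eta$ we obtain $P\psi_z^2\le Cr$, and hence $|(P_1-P)\psi_z|\le Cr$. The first identity in \eqref{ident} and the bound for $\zeta_z-\zeta$ now give
\begin{equation}\label{fluct}
\big|\langle\widehat p_z-p_z,u\rangle-P_1\zeta\big|\le\cD(z)/16+Cr\qquad\text{for all }z .
\end{equation}

By \eqref{drift} and \eqref{fluct},
\[
PG_{\widehat z}\le P_1\zeta-\cD(\widehat z)/16+Cr,\qquad PG_{z^*}\ge P_1\zeta-Cr .
\]
The term $P_1\zeta$ cancels when these bounds and \eqref{quad} are inserted into \eqref{basic}, which proves the lemma.
\end{proof}

\subsection{The correction}
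\begin{lem}\label{lem:correct}
Let $k\ge4$, $J\ge2$ and $\kappa\ge\log(2R)$. Run Steps 4 and 5 with a fixed classification $z$ and a fixed $\widetilde p\in\cN$. It is likely that
\[
|\widehat\mu-\mu|\le C\Big\{\cD(z)+\|\widetilde p-p\|_k^k+\frac{R\kappa}{S}+\sqrt{\frac RS}+\frac{\sqrt{RV}}{S}\Big(1+\frac V\kappa\Big)^{(k-3)/2}\Big\}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:bern}, it is likely that $|\omega_c-\pi_c|\le\pi_c/2+C\kappa/S$ for all cells. For large $C_1$, every kept cell then has $1/3\le\pi_c/\omega_c\le3$. The variance bound and Markov's inequality make
\begin{equation}\label{weights}
\sum_c|\omega_c-\pi_c|\le C\sqrt{R/S}
\end{equation}
likely. Jensen's and Markov's inequalities make
\begin{equation}\label{base}
\sum_{c\text{ kept}}\frac{\omega_c}V\sum_w|b_{cw}-p_z(c,w)|^k\le P_3\overline{|\widetilde p-p_z|^k}\le C\{\|\widetilde p-p\|_k^k+\cD(z)\}
\end{equation}
likely as well. Condition on batch 3 and on these events.

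\emph{Bias.} The vectors $Y^{(i)}$ are independent, with a common bounded mean
\[
y_{cw}=(\pi_c/\omega_c)\{p_z(c,w)-b_{cw}\}.
\]
All required derivatives of $\phi$ are bounded on $[e^{-2L},e^{2L}]$. We pass from $\E\widehat\mu$ to $\mu$ in five steps. Replacing each factor $\pi_c/\omega_c$ by one costs at most a constant times \eqref{weights}. Replacing the Taylor polynomial by $\phi(p_z)$ costs at most a constant times \eqref{base}. Restoring the discarded cells costs $CR\kappa/S$. Replacing the weights $\omega_c$ by $\pi_c$ costs a constant times \eqref{weights}. Finally, $\langle\phi'(p_z),p-p_z\rangle=0$, so $|\langle\phi(p)-\phi(p_z),1\rangle|\le C\cD(z)$.

\emph{Variance.} For any array $(a_{cw})$ on the kept cells, Lemma~\ref{lem:bern} gives
\[
\operatorname{Var}\Big(\sum_{c,w}a_{cw}Y^{(i)}_{cw}\Big)\le\frac CS\sum_c\frac{\pi_cV}{\omega_c^2}\sum_wa_{cw}^2 .
\]
Thus the covariance matrix $\Sigma$ of $Y^{(i)}$ satisfies $\Sigma\preceq\Lambda$, where $\Lambda$ is diagonal with entries $CV/(S\omega_c)$. Write $\circ$ for the entrywise product. The covariance matrix of $Y^{(1)}\circ\dots\circ Y^{(j)}$ is
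\[
\sum_{l=1}^j\binom jl\Sigma^{\circ l}\circ(yy^\top)^{\circ(j-l)}\preceq C\sum_{l=1}^j\Lambda^l ,
\]
by the Schur product theorem. Since $S\omega_c\ge C_1\kappa$ on kept cells,
\[
\operatorname{Var}(\widehat\mu)\le C\sum_{l=1}^{k-1}\sum_{c\text{ kept}}\frac{\omega_c^2}{V}\Big(\frac V{S\omega_c}\Big)^l\le\frac CS+\frac{CRV}{S^2}\Big(1+\frac V\kappa\Big)^{k-3}.
\]
Chebyshev's inequality completes the proof.
\end{proof}

To prove Theorem~\ref{thm:upper}, condition on batches 0, 1 and 2, and apply Lemma~\ref{lem:correct} with $k=4$ and $\kappa=\log(2R)$. It is likely that the first two terms are $O(r)$, by Lemma~\ref{lem:select}, Lemma~\ref{lem:pilot} and $e_4^4\lesssim r$. The next two are $O(r)$ by \eqref{scales2}. The last is $O(\sqrt R/\lambda)$, which is $O(r)$ by \eqref{scales}. The statements about the test follow from the triangle inequality. \qed

\section{Proof of Theorem~\ref{thm:lower}}
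\subsection{The planted sources}\label{sec:planted}
Let $1\le K\le V/6$ be an integer, no longer required to be a $q$th power. Choose a multiple $U$ of $K$ in $[V/6,V/3]$, and put $b=U/K$. Divide the dictionary into three \emph{types}: a set $\cC$ of $U$ context words, a set of $2U$ output words $(a,s)\in[U]\times\{\pm1\}$, and the remaining words.

The parameter $\vartheta=(z,\sigma,\xi)$ consists of a map $z:\cC\to[K]$ with classes of size $b$, signs $\sigma\in\{\pm1\}^{\cC}$, and sign arrays $\xi_a\in\{\pm1\}^{[K]^m}$ for $a\in[U]$. Under the prior these components are independent and uniform. For $0<\varepsilon\le1/2$ and $h\in\cC^m$, set
\begin{equation}\label{planted}
g_\vartheta\big((a,s)\mid h\big)=\frac1V\Big\{1+\varepsilon s\,\sigma(h_1)\cdots\sigma(h_m)\,\xi_a\big(z(h_1),\dots,z(h_m)\big)\Big\}.
\end{equation}
All other transition probabilities equal $1/V$.

This kernel belongs to the model if
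\begin{equation}\label{smooth}
4\varepsilon\le L(3K)^{-\beta/q}.
\end{equation}
Indeed, choose $2K+1$ points of $[0,1]^q$ at mutual distances at least $(3K)^{-1/q}$. Embed $v\in\cC$ according to $(z(v),\sigma(v))$, and send all other words to the last point. The logits $\log(Vg_\vartheta)$ are functions of the embedded context and are bounded by $2\varepsilon$. By \eqref{smooth} they satisfy \eqref{holder} on the embedded contexts. McShane's extension, truncated to $[-L,L]$, extends them to $[0,1]^D$.

If the signs $s$ are erased, the generated words are independent with a law that does not depend on $\vartheta$. The conditional entropy is $\log V$ at contexts outside $\cC^m$. At contexts in $\cC^m$ it is smaller by a fixed amount,
\[
\frac UV\{\phi(1+\varepsilon)+\phi(1-\varepsilon)\}\ge\frac{\varepsilon^2}6 .
\]
We consider two testing problems.
\begin{enumerate}
\item[(i)] All prompts are uniform on $[V]^m$, and source $A$ has the uniform kernel. Source $B$ has the uniform kernel under the null and $g_\vartheta$ under the alternative. Then $\mu_A-\mu_B\ge6^{-n}\varepsilon^2$ under every alternative. Source $A$ has $f=0$, so it may be given the embedding of $B$.
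\item[(ii)] Both sources have the uniform kernel under the null and $g_\vartheta$ under the alternative. The prompt of $A$ is a fixed string of output words, and the prompt of $B$ is uniform on $\cC^m$. The probability of $H_t\in\cC^m$ is the same for both sources when $t>m$. It is zero for $A$ when $t\le m$, and one for $B$ when $t=1$. Hence $\mu_A-\mu_B\ge\varepsilon^2/(6T)$ under every alternative.
\end{enumerate}
In both problems $\mu_A=\mu_B=\log V$ under the null.

\subsection{The overlap of two classifications}
Let $\vartheta$ and $\vartheta'$ be independent draws from the prior. For $i,j\in[K]$, let $n_{ij}$ count the words with $z(v)=i$ and $z'(v)=j$. Let $Z_{ij}$ be the sum of $\sigma(v)\sigma'(v)$ over these words. Define
\[
M=(Z_{ij}/b)_{i,j},\qquad \rho=\frac{\|M\|_F^2}{K}=\frac1{Ub}\sum_{i,j}Z_{ij}^2 .
\]
The absolute row and column sums of $M$ are at most one. Hence $\|M\|_{\rm op}\le1$ and $0\le\rho\le1$.

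\begin{lem}\label{lem:overlap}
Suppose that $b^m\ge U\log(2K)$, and let $X=U\log(2K)\rho^m$. Then $\E e^{c_0X}\le C_0$, where $c_0>0$ and $C_0$ depend only on $m\ge2$.
\end{lem}

\begin{proof}
Choose $A_0\ge1$ so large that, for every $K\ge1$,
\begin{equation}\label{A0}
\frac{4e\log^2(2K)}{A_0^2K}\le(2K)^{-1/2},\qquad A_0^2K^{1/m}\ge16\log^2(2K).
\end{equation}
It suffices to show that $\Pr(X\ge x)\le e^{-x/(8A_0)}$ for $x\ge4^m$. Write $x=U\log(2K)t^m$, so that the event is $\{\rho\ge t\}$. We may assume $t\le1$. The hypothesis on $b$ gives $t\ge4/b$.

\emph{Case 1: $t\log(2K)\le A_0$.} Given $z$ and $z'$, the $Z_{ij}$ are independent sums of $n_{ij}\le b$ random signs. With $G$ a standard normal variable,
\[
\E e^{Z_{ij}^2/(4b)}=\E e^{GZ_{ij}/\sqrt{2b}}\le\E e^{G^2n_{ij}/(4b)}=\Big(1-\frac{n_{ij}}{2b}\Big)^{-1/2}\le e^{n_{ij}/(2b)} .
\]
Thus $\E e^{U\rho/4}\le e^{K/2}$. Since $K=U/b\le tU/4$, we obtain $\Pr(\rho\ge t)\le e^{-tU/8}$. This is enough, because $m\ge2$ gives $x\le A_0tU$.

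\emph{Case 2: $t\log(2K)>A_0$.} Here $K\ge2$, so $b^m\ge U\ge K$. Call a pair $(i,j)$ heavy if $n_{ij}\ge tb/2$. The other pairs contribute at most $t/2$ to $\rho$, and a heavy pair contributes at most $n_{ij}/U$. So $\rho\ge t$ forces at least $l=\lceil tU/2\rceil$ words to lie in heavy pairs.

Fix $z$. Each row has at most $2/t$ heavy pairs, so the set of heavy pairs is one of at most $(2K)^{2K/t}$ patterns. Fix a pattern. Generate $z'$ by a uniform bijection from the words to $U$ slots, with $b$ slots in each class. Each word has at most $2b/t$ slots that place it in the pattern. The probability that at least $l$ words fall in the pattern is therefore at most
\[
\binom Ul\frac{(2b/t)^l}{U(U-1)\cdots(U-l+1)}=\frac{(2b/t)^l}{l!}\le\Big(\frac{4e}{t^2K}\Big)^l\le(2K)^{-tU/4},
\]
by the first inequality in \eqref{A0}. The second inequality gives $t^2b\ge16$, that is, $2K/t\le tU/8$. A union bound over patterns yields $\Pr(\rho\ge t)\le(2K)^{-tU/8}\le e^{-x/8}$.
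\end{proof}

\subsection{The second moment}
Consider problem (i) or (ii). Call a window $(H_t,W_t)$ \emph{active} if it consists of $m$ context words followed by an output word and lies in a corpus whose kernel changes under the alternative. Two active windows cannot overlap, because the last word of the earlier one would be a context word of the later one.

The likelihood ratio $\mathcal L_\vartheta$ against the null is the product of the braces in \eqref{planted} over the active windows. Under the null, condition on the types of all words. The number $I\le2S$ of active windows is then fixed, and their contents are independent and uniform. Therefore
\[
\E_0(\mathcal L_\vartheta\mathcal L_{\vartheta'}\mid\text{types})=(1+\varepsilon^2\Gamma)^I\le e^{I\varepsilon^2\Gamma},\qquad
\Gamma=\frac1{UK^m}\sum_{a=1}^U\xi_a^\top M^{\otimes m}\xi'_a .
\]

Let $Q$ be a matrix with $\|Q\|_{\rm op}\le1$, and let $t^2\le1/2$. For independent random sign vectors $\xi,\xi'$ and a standard normal vector $G$,
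\[
\E e^{t\xi^\top Q\xi'}\le\E e^{t^2\|Q\xi'\|^2/2}=\E e^{tG^\top Q\xi'}\le\E e^{t^2\|Q^\top G\|^2/2}\le e^{t^2\|Q\|_F^2}.
\]
Apply this for each $a$, with $Q=M^{\otimes m}$, for which $\|Q\|_F^2=(K\rho)^m$. Put $\tau=2S\varepsilon^2/(UK^m)$. If $\tau^2\le1/2$, the chi-square divergence of the mixture alternative from the null satisfies
\begin{equation}\label{chi}
1+\chi^2\le\E\exp(U\tau^2K^m\rho^m).
\end{equation}

Call $K$ \emph{admissible} if $K^m\log(2K)\le(V/6)^{m-1}$. The value $K=1$ is admissible. Every admissible $K$ satisfies $K\le V/6$ and the hypothesis of Lemma~\ref{lem:overlap}. For such a $K$, take
\begin{equation}\label{amp}
\varepsilon^2=c_1\min\Big\{K^{-2\beta/q},\ \frac{\sqrt{K^m\log(2K)}}{\lambda}\Big\}.
\end{equation}
Then $\tau^2K^m\le144c_1^2\log(2K)$. For small $c_1$, we have $\varepsilon\le1/2$, $\tau^2\le1/2$ and \eqref{smooth}. Equation~\eqref{chi}, Lemma~\ref{lem:overlap} and Jensen's inequality give
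\[
1+\chi^2\le C_0^{144c_1^2/c_0}.
\]
Decreasing $c_1$ makes the total variation distance smaller than $1-2\alpha$. No test then has both level $\alpha$ and power $1-\alpha$ against all the planted alternatives.

It remains to choose $K$. For $K_*=\lceil r^{-q/(2\beta)}\rceil$, both terms of the minimum in \eqref{amp} have order $r$. If $K_*$ is admissible, use it. Otherwise use the largest admissible $K$. This $K$ is smaller than $K_*$, and $K^m\log(2K)\ge cV^{m-1}$ because $K+1$ is not admissible. In either case
\[
\varepsilon^2\ge c\min\{r,V^{(m-1)/2}/\lambda\}=c\min\{r,V^{n/2}/S\}.
\]
The entropy differences in (i) and (ii) give all the claims of the theorem. \qed

\section{Proofs for Section~\ref{sec:compare}}
\begin{proof}[Proof of Proposition~\ref{prop:learn}]
For the upper bound, run Step 1 with $k=2$ and the whole corpus as batch 0. Put $\widehat g=\widetilde p/(V\overline{\widetilde p})$. Since $V\widehat g$ is bounded below, the chi-square bound on the Kullback--Leibler divergence gives $\operatorname{KL}(\widehat g)\le C\|\widetilde p-p\|^2$. Lemma~\ref{lem:pilot} gives the rate, without using $\cE$.

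For the lower bound, use the sources of Section~\ref{sec:planted} with uniform prompts. Fix $z$ and $\sigma$, so that the embedding is known. Take
\[
K=\big\lceil\lambda^{q/(2\beta+D)}/12\big\rceil\le V/6,\qquad \varepsilon^2=cK^{-2\beta/q}.
\]
The parameter $\xi$ ranges over a cube of dimension $UK^m$. By the chain rule, the laws of the corpus at neighboring vertices have Kullback--Leibler divergence at most $C\lambda\varepsilon^2/K^m$. This is at most $1/2$ for small $c$.

The loss $\operatorname{KL}(\widehat g)$ dominates $\sum_h\pi(h)\sum_w(\sqrt{g}-\sqrt{\widehat g})^2$, and $\pi(h)=V^{-m}$ on $\cC^m$. Different coordinates of $\xi$ control disjoint terms of this sum. Estimate each sign by minimizing its own terms. By the triangle inequality, each wrong sign contributes at least $c'\varepsilon^2/(UK^m)$. Assouad's lemma \cite[Theorem~2.12]{tsybakov} shows that, at some vertex, a constant fraction of the signs is wrong in expectation. The risk is therefore at least a constant times $\varepsilon^2\asymp\lambda^{-2\beta/(2\beta+D)}$.
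\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Skip Steps 2 and 3 and use $z^*$, with $J=\lceil\lambda^{1/(2\beta)}\rceil$ and $\kappa=V/R$. Then $\lambda\le R\le\lambda^{2D/\beta}$, so $V\ge R^k$ and $\kappa\ge\log(2R)$. In Lemma~\ref{lem:correct}, we have $\cD(z^*)\le C/\lambda$, $R\kappa/S=1/\lambda$ and $\sqrt{R/S}\le1/\lambda$. The last term is at most $CR^{(k-2)/2}/(\lambda\sqrt V)\le C/\lambda$. With Lemma~\ref{lem:pilot}, it is likely that $|\widehat\mu-\mu|\le Ce_k^k$. Thresholding $|\widehat\mu_A-\widehat\mu_B|$ gives the required test.
\end{proof}

\end{document}
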